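# Coercivity and Lipschitz stability in elliptic boundary control under weak dependence on the parameter

Claude

*Autonomous unpublished manuscript*

**Abstract:** Parametric elliptic problems with nonlinear boundary control and amplitude constraints are studied, for smooth nonlinearities on a $C^{1,1}$ domain. A coercivity condition is known to characterize $L^\infty$-Lipschitz stability of local solutions if the parameter can tilt the cost by an arbitrary bounded function. We prove that Hölder continuous tilts of one exponent less than one are enough, whereas tilts of class $C^{1,\varepsilon}$ are not. Under the strengthened Legendre condition, it is enough that the first order perturbations of the gradient be dense in $L^1$, and every perturbation operator without this property admits a counterexample. For tracking problems with additive control and a positive quadratic control cost, stability with respect to the target on an arbitrarily small open set therefore implies coercivity. The necessity results do not assume uniqueness of the perturbed solutions.

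**Keywords:** boundary control, Lipschitz stability, coercivity, Legendre condition, restricted perturbations.

## 1. Introduction

In control constrained optimal control, coercivity of the second derivative of the cost guarantees that local solutions depend Lipschitz continuously on parameters. The usual proof rests on the implicit function theorem of Robinson (1980). The converse can hold only if the parameter acts on the problem in sufficiently many ways. It was obtained for canonically perturbed mathematical programs in Dontchev and Rockafellar (1996), for ordinary differential equations in Dontchev and Malanowski (1999), and for parabolic equations in Malanowski and Tröltzsch (1999).

Our starting point is Theorem 4.4 of Malanowski and Tröltzsch (2000), on elliptic boundary control. There, coercivity is shown to be necessary under a *strong dependence* condition (SD): the cost contains a tilt $\int_\Gamma hu\,dS_x$, where $h$ ranges over a full neighborhood in $L^\infty(\Gamma)$. The later characterizations known to us keep a hypothesis of this kind. Full stability, characterized for elliptic problems in Mordukhovich and Nghia (2014) and in Qui and Wachsmuth (2019), includes all tilts in $L^2$ by definition. For a distributed tracking problem, Domínguez Corella and Lê (2024) characterize stability with respect to the tracking data, but by a growth condition measured in the state, rather than by coercivity in the control.

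Strong dependence excludes many natural parameters. A target or a source term reaches the gradient of the cost only through an elliptic equation. The derivative $B$ of the gradient with respect to such a parameter is compact, so it is never surjective.

We replace (SD) by two conditions that allow compact operators $B$. The first holds whenever the range of $B$ contains $C^{0,\beta}(\Gamma)$ for some $\beta<1$. Under this condition, coercivity is equivalent to Lipschitz stability, and even to the existence of one Lipschitz branch of local solutions. The second condition is density of the range of $B$ in $L^1$. It gives the same equivalences for problems satisfying the strengthened Legendre condition. Counterexamples show that neither the bound $\beta<1$ in the first condition nor the density in the second can be relaxed. On the scale of Hölder tilts, the borderline spaces $C^{0,1}(\Gamma)$ and $C^1(\Gamma)$ are not decided here.

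From the papers of Dontchev, Malanowski and Tröltzsch we take the idea of perturbing the problem until the weakly active constraints become inactive. They prescribe the new control and read off the parameter, which requires surjectivity of $B$. We work instead with a limit of difference quotients of the solutions, differentiate it by a theorem of Phelps (1978), and find the parameter by invariance of domain. The last tool is classical in finite dimensional stability theory (see Kojima, 1980). The Legendre condition is derived from an estimate of the set on which the second derivative of the Hamiltonian is small.

Section 2 contains the problem and the assumptions. Section 3 recalls the known sufficiency result. The limit of difference quotients is analyzed in Section 4. Section 5 proves necessity and states the principal result, Theorem 5.8. The counterexamples are in Section 6.

## 2. Preliminaries

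Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded, open and connected, with boundary $\Gamma$, and put $d=n-1$. We write $\|\cdot\|_s$ for the norm of $L^s(\Gamma)$ and $(v,w)=\int_\Gamma vw\,dS_x$. For measurable $M\subset\Gamma$, $|M|$ is its surface measure, and elements of $L^s(M)$ are extended by zero. Pointwise relations are understood almost everywhere, and $c$ is a generic constant.

Let $G$ be a bounded open subset of a Banach space $H$. For $h\in G$, problem $(O_h)$ is to minimize
$$\int_\Omega\varphi(x,y,h)\,dx+\int_\Gamma\psi(x,y,u,h)\,dS_x \tag{1}$$
subject to
$$-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_\nu y=b(x,y,u,h)\ \text{ on }\Gamma, \tag{2}$$
$$u\in\mathcal U^{ad}=\{u\in L^\infty(\Gamma)\mid q\le u\le r\}, \tag{3}$$
where $q<r$ are real numbers. *Local solutions* are meant in the sense of $L^\infty(\Gamma)$. We assume:

- **(A1)** $\Gamma$ is of class $C^{1,1}$.
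- **(A2)** The functions $\varphi,\psi,b$ are measurable in $x$ and $C^2$ in $(y,u)$, and $D_yb\le0$. On bounded sets of $(y,u)$, these functions and their $(y,u)$-derivatives up to order two are bounded and Lipschitz in $(y,u)$, uniformly in $x$ and $h$.
- **(A3)** The same functions and derivatives are Lipschitz in $h$, uniformly in $x$ and on bounded sets of $(y,u)$.
- **(A4)** $u_0$ is a local solution of $(O_{h_0})$, where $h_0\in G$.

Exceptional null sets of points $x$ may depend on the parameters. Malanowski and Tröltzsch (2000) state (A3) for the function values only. The version above holds automatically under their condition (SD).

For $\xi\in\Gamma$ put $\Gamma(\xi,\rho)=\{x\in\Gamma\mid |x-\xi|<\rho\}$. By (A1), $|\Gamma(\xi,\rho)|\le c\rho^d$ for all $\rho>0$, and $|\Gamma(\xi,\rho)|\ge c^{-1}\rho^d$ for $\rho\le1$.

**LEMMA 2.1** *Let $d<\sigma<\infty$ and $0\le\kappa\in L^\infty(\Gamma)$. The weak solution of $-\Delta z+z=f_1$, $\partial_\nu z+\kappa z=f_2$ satisfies*
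$$\|z\|_{C^{0,1-d/\sigma}(\bar\Omega)}\le c\,(\|f_1\|_{L^\infty(\Omega)}+\|f_2\|_\sigma),$$
*where $c$ depends only on $\Omega$, $\sigma$ and a bound for $\kappa$.*

*Proof* The estimate in $C(\bar\Omega)$ is standard (Casas, 1993; Lemma 2.2 in Malanowski and Tröltzsch, 2000). We may therefore move $\kappa z$ to the right-hand side and assume $\kappa=0$.

For $1<m<\infty$, the Neumann solution operator maps $L^m(\Omega)$ boundedly into $W^{2,m}(\Omega)$ (Grisvard, 1985, Section 2.4). By transposition and interpolation, it maps $W^{1,m'}(\Omega)^*$ boundedly into $W^{1,m}(\Omega)$. For $m=n\sigma/d$, traces of $W^{1,m'}(\Omega)$ lie in $L^{\sigma'}(\Gamma)$, and $W^{1,m}(\Omega)\subset C^{0,1-d/\sigma}(\bar\Omega)$. □

We recall the usual calculus for $(O_h)$, as in Sections 2 and 3 of Malanowski and Tröltzsch (2000). It is unaffected by the dependence on $x$. Equation (2) has a unique solution $y\in W^{1,2}(\Omega)\cap C(\bar\Omega)$. Inserting it in (1) gives a functional $\mathcal F(u,h)$ of class $C^2$ in $u\in L^\infty(\Gamma)$. Put $\mathcal H=\psi+pb$, where the adjoint state solves
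$$-\Delta p+p=D_y\varphi,\qquad \partial_\nu p=D_y\mathcal H.$$
Both $y$ and $p$ are locally Lipschitz functions of $(u,h)$ with values in $C(\bar\Omega)$.

The gradient of $\mathcal F(\cdot,h)$ is $f(u,h):=D_u\mathcal H\in L^\infty(\Gamma)$. Its derivative in $u$ is the symmetric operator
$$A(u,h)v=D^2_{uu}\mathcal H\,v+D^2_{uy}\mathcal H\,z+D_ub\,\pi, \tag{4}$$
where
$$\begin{aligned}-\Delta z+z&=0,&\partial_\nu z-D_yb\,z&=D_ub\,v,\\ -\Delta\pi+\pi&=D^2_{yy}\varphi\,z,\quad&\partial_\nu\pi-D_yb\,\pi&=D^2_{yy}\mathcal H\,z+D^2_{yu}\mathcal H\,v.\end{aligned} \tag{5}$$
At the reference point we write
$$g=f(u_0,h_0),\qquad a=D^2_{uu}\mathcal H,\qquad A=A(u_0,h_0)=a+K.$$
All coefficients in (4) and (5) are locally Lipschitz in $(u,h)$ with values in $L^\infty$. Hence, near $(u_0,h_0)$,
$$\|A(u,h)-A\|_{\mathcal L(L^s(\Gamma))}\le c\,(\|u-u_0\|_\infty+\|h-h_0\|_H),\qquad s=2,\infty. \tag{6}$$

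The action of the parameter is described by the following operator.

- **(A5)** The map $f(u_0,\cdot):G\to L^\infty(\Gamma)$ has a Gâteaux derivative $B\in\mathcal L(H,L^\infty(\Gamma))$ at $h_0$.

By (6) and (A5), for fixed $e\in H$ and uniformly for $v$ in bounded subsets of $L^\infty(\Gamma)$,
$$f(u_0+tv,h_0+te)=g+t(Av+Be)+o(t)\quad\text{in }L^\infty(\Gamma). \tag{7}$$

**LEMMA 2.2** *Let $d<\sigma<\infty$.*

*(i) We have $Kv=\mathbf c\cdot Rv$, where $\mathbf c\in L^\infty(\Gamma;\mathbb R^2)$ and $R:L^\sigma(\Gamma)\to C^{0,1-d/\sigma}(\Gamma;\mathbb R^2)$ is linear and bounded. In particular, $K:L^\sigma(\Gamma)\to L^\infty(\Gamma)$ is compact.*

*(ii) $K$ extends to a compact operator in $L^1(\Gamma)$ and in $L^2(\Gamma)$. For $1\le s\le\sigma$, it maps $L^s(\Gamma)$ into $L^{\tilde s}(\Gamma)$, where $1/\tilde s=1/s-1/\sigma$.*

*Proof* For (i), take $Rv=(z,\pi)|_\Gamma$ and apply Lemma 2.1 to (5). By symmetry and Schauder's theorem, $K:L^1(\Gamma)\to L^{\sigma'}(\Gamma)$ is compact. The Riesz–Thorin theorem gives the intermediate exponents. Compactness in $L^2(\Gamma)$ follows from compactness of the trace map on $W^{1,2}(\Omega)$. □

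For $\alpha\ge0$ put
$$E_\alpha=\{|g|\le\alpha\},\qquad \Gamma_f=\{q<u_0<r\},\qquad \Gamma_b=E_0\setminus\Gamma_f.$$
Thus $\Gamma_f$ is the inactive set and $\Gamma_b$ is the weakly active set. Define an inward direction by $\iota=1$ on $\{u_0\le(q+r)/2\}$ and $\iota=-1$ elsewhere.

**LEMMA 2.3** *Every local solution $u$ of $(O_h)$ satisfies*
$$f(u,h)\ge0\ \text{ on }\{u<r\},\qquad f(u,h)\le0\ \text{ on }\{u>q\}, \tag{8}$$
$$(A(u,h)w,w)\ge0\quad\text{for all }w\in L^2(\{q<u<r\}). \tag{9}$$
*Moreover, $\Gamma_f\subset E_0$ and $a\ge0$ on $E_0$.*

*Proof* Condition (8) is the first order condition, and it gives $\Gamma_f\subset E_0$. For bounded $w$ supported in $\{q+\varepsilon<u<r-\varepsilon\}$, (9) follows from Taylor's formula. The general case follows by density.

For $N\subset E_0$, the direction $w=\iota1_N$ is feasible at $u_0$ and $(g,w)=0$. By Lemma 2.2(i),
$$0\le(Aw,w)\le\int_Na\,dS_x+c|N|^{1+1/\sigma}. \tag{10}$$
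Choosing $N$ of small measure shows that $E_0\cap\{a\le-\varepsilon\}$ is a null set for every $\varepsilon>0$. □

## 3. Lipschitz stability: sufficiency

We consider two second order conditions and two stability properties.

- **(AC)** (*coercivity*) There are $\alpha,\gamma>0$ such that $(Aw,w)\ge\gamma\|w\|_2^2$ for all $w\in L^2(E_\alpha)$.
- **(L)** (*strengthened Legendre condition*) There are $\alpha,\gamma>0$ such that $a\ge\gamma$ on $E_\alpha$.
- **(LC)** (*Lipschitz stability*) For $h$ near $h_0$, problem $(O_h)$ has exactly one local solution $u_h$ in a fixed $L^\infty$-neighborhood of $u_0$, and $h\mapsto u_h\in L^\infty(\Gamma)$ is Lipschitz.
- **(LS)** (*Lipschitz selection*) There is a Lipschitz map $h\mapsto u_h\in L^\infty(\Gamma)$, defined near $h_0$, such that $u_{h_0}=u_0$ and each $u_h$ is a local solution of $(O_h)$.

Conditions (AC) and (LC) are those of Malanowski and Tröltzsch (2000). Lipschitz continuity of the states follows from that of the controls. Clearly (LC) implies (LS).

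The next result is essentially their Theorem 3.7, which relies on Unger (1997) and Robinson (1980). We include a short proof covering data that depend on $x$.

**PROPOSITION 3.1** *Under (A1)–(A4), condition (AC) implies (L) and (LC).*

*Proof* Testing (AC) with $w=1_N$, $N\subset E_\alpha$, and arguing as in (10) gives $a\ge\gamma$ on $E_\alpha$.

Let $\mathcal U_\alpha$ consist of those $u\in\mathcal U^{ad}$ that equal $u_0$ outside $E_\alpha$. By (AC), for $\delta\in L^\infty(\Gamma)$ the inequality
$$(g+A(u-u_0)-\delta,\tilde u-u)\ge0\quad\text{for all }\tilde u\in\mathcal U_\alpha$$
has a unique solution $u=\Sigma(\delta)\in\mathcal U_\alpha$, and $\Sigma(0)=u_0$. For $w=\Sigma(\delta)-\Sigma(\delta')$, the integral and pointwise forms of this inequality give
$$\gamma\|w\|_2\le\|\delta-\delta'\|_2,\qquad \gamma|w|\le|Kw|+|\delta-\delta'|.$$
Since $\|Kw\|_\infty\le c\|w\|_\sigma\le\frac\gamma2\|w\|_\infty+c\|w\|_2$, the map $\Sigma$ is Lipschitz in $L^\infty(\Gamma)$.

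Let $(u,h)$ be near $(u_0,h_0)$. Outside $E_\alpha$, the function $f(u,h)$ has the sign of $g$ and modulus at least $\alpha/2$. So $u$ is feasible and satisfies (8) if and only if
$$u=\Sigma\big(g+A(u-u_0)-f(u,h)\big).$$
By (6), for $h$ near $h_0$ the right-hand side is a uniform contraction of a small ball around $u_0$. It is also Lipschitz in $h$. Hence there is a locally unique stationary point $u_h$, which is Lipschitz in $h$.

For feasible $u$, split $w=u-u_h$ into $w^1=1_{E_\alpha}w$ and $w^2=w-w^1$. If $\|w\|_\infty$ and $\|h-h_0\|_H$ are small, then (6), (AC) and Young's inequality give
$$\mathcal F(u,h)-\mathcal F(u_h,h)\ge\tfrac\alpha2\|w^2\|_1+\tfrac\gamma4\|w^1\|_2^2-c\|w^2\|_2^2-\tfrac\gamma8\|w\|_2^2\ge\tfrac\gamma8\|w\|_2^2.$$
Thus $u_h$ is a local solution. □

## 4. Application of an abstract differentiability theorem

In this section we assume (A1)–(A5) and (LS), with Lipschitz constant $\ell>0$. Let $H_0$ be a closed separable subspace of $H$.

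**LEMMA 4.1** *There is a sequence $t_j\downarrow0$ such that, for every $e\in H_0$,*
$$v_j(e):=t_j^{-1}(u_{h_0+t_je}-u_0)\to v(e)\quad\text{weakly}^*\text{ in }L^\infty(\Gamma).$$
*The map $v:H_0\to L^\infty(E_0)$ is $\ell$-Lipschitz and $v(0)=0$. With $\lambda(e)=Av(e)+Be$, we have*
$$\lambda(e)=0\ \text{ on }\Gamma_f,\qquad \iota v(e)\ge0,\quad \iota\lambda(e)\ge0,\quad v(e)\lambda(e)=0\ \text{ on }\Gamma_b. \tag{11}$$

*Proof* On each bounded subset of $H_0$, the maps $v_j$ are defined and $\ell$-Lipschitz for large $j$, and $v_j(0)=0$. A diagonal argument on a countable dense set gives the sequence and the Lipschitz limit.

Fix $e$ and omit it from the notation. By Lemma 2.2(i), $Kv_j\to Kv$ in $L^\infty(\Gamma)$. Hence (7) gives
$$f(u_{h_0+t_je},h_0+t_je)=g+t_j\lambda_j,\qquad \lambda_j=av_j+Kv+Be+\varepsilon_j, \tag{12}$$
where $\|\varepsilon_j\|_\infty\to0$. In particular, $\lambda_j$ is bounded and converges weakly$^*$ to $\lambda$.

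Let $\varepsilon>0$. For large $j$, condition (8) shows that

- $v_j=0$ on $\{|g|>\varepsilon\}$;
- $\lambda_j=0$ on $\{q+\varepsilon<u_0<r-\varepsilon\}$;
- $\iota v_j\ge0$, $\iota\lambda_j\ge0$ and $v_j\lambda_j=0$ on $\Gamma_b$.

All these relations except the product pass directly to the limit. Since $a\ge0$ on $\Gamma_b$, weak lower semicontinuity and (12) give
$$\int_{\Gamma_b}v\lambda\,dS_x\le\liminf_j\int_{\Gamma_b}v_j\lambda_j\,dS_x=0.$$
The integrand on the left is nonnegative, so it vanishes. □

System (11) is the familiar one for directional derivatives of solutions (cf. Bonnans, 1998). Here it is not known to be uniquely solvable. We linearize it with the following theorem of Phelps (1978).

**THEOREM 4.2** *A Lipschitz map from a separable Banach space into a Hilbert space is Gâteaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure.*

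Apply this to $v:H_0\to L^2(\Gamma)$, and let $\mathcal D$ be the complement of the exceptional set. Nondegenerate Gaussian measures have full support, so $\mathcal D$ is dense. For $k\in\mathcal D$ put
$$T_k=v'(k),\qquad M_k=\Gamma_f\cup\{v(k)\ne0\}\subset E_0.$$

**LEMMA 4.3** *For $k\in\mathcal D$ and $e\in H_0$,*
$$T_ke\in L^\infty(M_k),\qquad\|T_ke\|_\infty\le\ell\|e\|_H,\qquad AT_ke+Be=0\ \text{ on }M_k. \tag{13}$$
*Moreover, for $1<\sigma<\infty$,*
$$\|v(e)\|_\sigma\le\sup_{k\in\mathcal D}\|T_ke\|_\sigma. \tag{14}$$

*Proof* The bound in (13) is inherited from the difference quotients, and $T_ke=0$ outside $E_0$. On $\Gamma_b\setminus M_k$ we have $\iota(v(k+te)-v(k))\ge0$ for both signs of $t$, so $T_ke=0$ there. On $\Gamma_b\cap M_k$ we have $\lambda(k)=0$ and $\iota\lambda(k+te)\ge0$, so the derivative $AT_ke+Be$ vanishes there. On $\Gamma_f$, $\lambda$ vanishes identically. This proves (13).

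Fix a nondegenerate Gaussian measure on $H_0$. Its translates are again such measures. By Fubini's theorem, almost every $k$ satisfies $k+te\in\mathcal D$ for almost every $t\in[0,1]$. For these $k$,
$$v(k+e)-v(k)=\int_0^1T_{k+te}\,e\,dt.$$
Such points $k$ are dense. Taking norms and letting $k\to0$ gives (14). □

## 5. Lipschitz stability: necessity

Under the strong dependence condition (SD), $B$ is the identity of $L^\infty(\Gamma)$. We use the following conditions instead.

**(WD)** (*weak dependence*) The functions $(Be)|_{E_0}$, $e\in H$, are dense in $L^1(E_0)$. Equivalently, no nonzero $w\in L^\infty(E_0)$ satisfies $(w,Be)=0$ for all $e\in H$.

**(LD)$_\beta$** (*localized dependence of order $\beta>0$*) There is $c_0$ such that, for all $\xi\in\Gamma$ and $\rho\in(0,1]$, some $e_{\xi,\rho}\in H$ satisfies
$$\|e_{\xi,\rho}\|_H\le c_0\rho^{-\beta},\qquad 1_{\Gamma(\xi,\rho/2)}\le Be_{\xi,\rho}\le c_0\,1_{\Gamma(\xi,\rho)}. \tag{15}$$

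**REMARK 5.1** Suppose that the range of $B$ contains $X=C^{0,\beta}(\Gamma)$, $0<\beta<1$. By the closed graph theorem, $B^{-1}:X\to H/\ker B$ is bounded. A standard cut-off function at scale $\rho$ has norm at most $c\rho^{-\beta}$ in $X$, so (LD)$_\beta$ holds. The same argument applies to $X=W^{1,m}(\Gamma)$, $d<m<\infty$, with $\beta=1-d/m$.

Fix a countable dense set $\Xi\subset\Gamma$. Under (LD)$_\beta$, let $\mathcal E$ be the countable family of the $e_{\xi,\rho}$ with $\xi\in\Xi$ and rational $\rho$.

**LEMMA 5.2** *Assume (LD)$_\beta$. If $w\in L^1(\Gamma)$ and $(w,Be)=0$ for all $e\in\mathcal E$, then $w=0$. In particular, (WD) holds.*

*Proof* Let $x$ be a Lebesgue point of $w$. For rational $\rho\to0$, choose $\xi\in\Xi$ with $|\xi-x|<\rho$. Then
$$c^{-1}\rho^d|w(x)|\le|(w-w(x),Be_{\xi,\rho})|\le c_0\int_{\Gamma(x,2\rho)}|w-w(x)|\,dS=o(\rho^d).$$
Hence $w(x)=0$. □

We first derive the Legendre condition. In the next two lemmas we assume (A1)–(A5), (LS) and (LD)$_\beta$ with $\beta<1$, and we apply Section 4 to the closed span $H_0$ of $\mathcal E$. The idea is that, where $a$ is small, equation (13) forces $KT_ke$ to reproduce $-Be$. The operator $K$ is too smoothing to do so at three nearby points.

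**LEMMA 5.3** *There is $c$ such that*
$$|\{x\in M_k\mid a(x)\le\varepsilon\}|\le c\,\varepsilon^{d/\beta}\quad\text{for all }\varepsilon>0,\ k\in\mathcal D.$$

*Proof* Fix $\theta\in(\beta,1)$. By Lemma 2.2(i), $R$ maps $L^\infty(\Gamma)$ boundedly into $C^{0,\theta}(\Gamma;\mathbb R^2)$. Let $N$ be the set in the statement. After removing a null set, we may assume that at every point of $N$ we have $a\ge0$, $|\mathbf c|\le\|\mathbf c\|_\infty$, and the pointwise relations in (13) and (15) for all $e\in\mathcal E$.

Let $\eta\in(0,1]$, to be fixed below. Take three distinct points $x_1,x_2,x_3\in N$ with mutual distances at most $\eta$, numbered so that $|x_1-x_2|$ is the smallest distance. Let $\delta_i$ be the distance from $x_i$ to the nearer of the other two points. Then
$$|x_1-x_2|\le\delta_i\le\eta,\qquad |x_i-x_1|\le2\delta_i,\qquad i=1,2,3.$$
Choose rational $\rho_i\in[\delta_i/4,\delta_i/2]$ and $\xi_i\in\Xi$ with $|\xi_i-x_i|<\rho_i/2$. Put $e_i=e_{\xi_i,\rho_i}$. By (15), $(Be_i)(x_i)\ge1$, and $Be_i$ vanishes at the other two points.

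Three vectors in $\mathbb R^2$ are linearly dependent. Hence there are numbers $\tau_i$ with $\max_i|\tau_i|=1$ such that
$$w=\sum_{i=1}^3\tau_i\rho_i^\beta\,T_ke_i\quad\text{satisfies}\quad(Rw)(x_1)=0.$$
By (13) and (15), $|w|\le3\ell c_0$. Choose $i$ with $|\tau_i|=1$ and evaluate the equation in (13) at $x_i$. This gives
$$\rho_i^\beta\le|a(x_i)w(x_i)|+|\mathbf c(x_i)\cdot(Rw)(x_i)|\le c\,(\varepsilon+|x_i-x_1|^\theta).$$
Thus $\delta_i^\beta\le c_1(\varepsilon+\delta_i^\theta)$, where $c_1$ is independent of $k$, $\varepsilon$, $\eta$ and the points. Fix $\eta$ so that $c_1\eta^{\theta-\beta}\le1/2$. Then
$$|x_1-x_2|\le\delta_i\le\varrho:=(2c_1\varepsilon)^{1/\beta}.$$

Cover $\Gamma$ by a fixed finite number of sets of diameter at most $\eta$. None of them contains three points of $N$ whose mutual distances all exceed $\varrho$. So the part of $N$ in each set is covered by two closed balls of radius $\varrho$, and $|N|\le c\varrho^d$. □

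Since $\beta<1$, we can fix exponents $d<\sigma<s<d/\beta$. Lemma 5.3 shows that $a>0$ on $M_k$ and
$$\sup_{k\in\mathcal D}\|a^{-1}\|_{L^s(M_k)}<\infty. \tag{16}$$

**LEMMA 5.4** *There is $c$ such that*
$$\|w\|_\sigma\le c\,\|a^{-1}Aw\|_{L^\sigma(M_k)}\quad\text{for all }k\in\mathcal D,\ w\in L^\infty(M_k).$$

*Proof* Otherwise there are $k_i\in\mathcal D$ and $w_i\in L^\infty(M_{k_i})$ with $\|w_i\|_\sigma=1$ and
$$\zeta_i:=1_{M_{k_i}}a^{-1}Aw_i\to0\quad\text{in }L^\sigma(\Gamma).$$
We may assume that $w_i\rightharpoonup w$ in $L^\sigma(\Gamma)$. For $e\in H_0$, (13) and the symmetry of $A$ give
$$(w_i,Be)=-(Aw_i,T_{k_i}e)=-(a\zeta_i,T_{k_i}e)\to0.$$
By Lemma 5.2, $w=0$, and therefore $\|Kw_i\|_\infty\to0$. By (16),
$$w_i=\zeta_i-1_{M_{k_i}}a^{-1}Kw_i\to0\quad\text{in }L^\sigma(\Gamma),$$
which is a contradiction. □

**PROPOSITION 5.5** *If (A1)–(A5), (LS) and (LD)$_\beta$ with $\beta<1$ hold, then (L) holds.*

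*Proof* Let $e=e_{\xi,\rho}\in\mathcal E$. By (14), Lemma 5.4, (13), (16) and Hölder's inequality,
$$\|v(\pm e)\|_\sigma\le c\sup_{k\in\mathcal D}\|a^{-1}Be\|_{L^\sigma(M_k)}\le c\,\rho^{d(1/\sigma-1/s)}.$$
By Lemma 2.2(i), we can fix a rational $\rho$ such that $\|Kv(\pm e_{\xi,\rho})\|_\infty\le1/4$ for all $\xi\in\Xi$.

Cover $\Gamma$ by finitely many sets $\Gamma(\xi,\rho/2)$, $\xi\in\Xi$. Fix $j$ so large that, for the corresponding finitely many directions $\pm e_{\xi,\rho}$, the quotients $v_j$ are defined, the remainders in (12) satisfy $\|\varepsilon_j\|_\infty\le1/4$, and $t_j\ell c_0\rho^{-\beta}<(r-q)/2$. Put $\alpha=t_j/4$.

For one of these centers $\xi$ and a sign $\tau=\pm1$, consider the set
$$E_\alpha\cap\Gamma(\xi,\rho/2)\cap\{\iota=\tau\}$$
and the direction $e=-\tau e_{\xi,\rho}$. On this set, the control $u_{h_0+t_je}$ is less than $r$ if $\tau=1$, and greater than $q$ if $\tau=-1$. So (8), (12) and (15) give
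$$0\le\tau\big(g/t_j+av_j(e)+Kv(e)+Be+\varepsilon_j\big)\le a\,\tau v_j(e)+\tfrac34-1.$$
Hence $a\,\iota v_j(e)\ge1/4$ there.

At points of $E_0$ we know that $a\ge0$. At the other points $u_0$ is at a bound, so $\iota v_j(e)\ge0$. In both cases $a>0$. Since $|v_j(e)|\le\ell c_0\rho^{-\beta}$, we obtain $a\ge\rho^\beta/(4\ell c_0)$. The sets considered cover $E_\alpha$. □

We now pass from (L) to (AC). In the next lemma we assume (A1)–(A5), (LS), (L) and (WD). Since $L^1(E_0)$ is separable, we can apply Section 4 to a closed separable subspace $H_0$ for which $\{(Be)|_{E_0}\mid e\in H_0\}$ is still dense in $L^1(E_0)$.

**LEMMA 5.6** *We have $(Aw,w)\ge0$ for all $k\in\mathcal D$ and $w\in L^2(M_k)$. Moreover,*
$$\inf_{k\in\mathcal D}|E_0\setminus M_k|=0.$$

*Proof* Put $K_0=1_{E_0}K$, $B_0=1_{E_0}B$ and
$$\Phi(k)=-K_0v(k)-B_0k,\qquad k\in H_0.$$
Since $a\ge\gamma$ on $E_0$, system (11) says that
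$$av(k)=\Phi(k)\ \text{ on }\Gamma_f,\qquad a\,\iota v(k)=(\iota\Phi(k))^+\ \text{ on }\Gamma_b. \tag{17}$$

Let $k\in\mathcal D$ and $\varepsilon>0$. On $\Gamma_b\cap\{\iota\Phi(k)>\varepsilon\}$, relation (12) and $\iota\lambda_j\ge0$ give $a\,\iota v_j(k)\ge\varepsilon/2$ for large $j$. Thus, for large $j$, the constraints at $u_{h_0+t_jk}$ are inactive on this set and on $\{q+\varepsilon<u_0<r-\varepsilon\}$. By (9) and (6), $(Aw,w)\ge0$ for $w$ supported in the union of the two sets. By (17), this union increases to $M_k$ as $\varepsilon\downarrow0$. This proves the first assertion.

For the second, let $0<\varepsilon\le1/2$. The operator $K_0$ is compact in $L^1(E_0)$, and this space has the approximation property. So $K_0$ is a norm limit of finite rank operators. By density of $B_0H_0$, there are a finite rank operator $K_1$ in $L^1(E_0)$ with range in $B_0H_0$, and a function $\phi\in B_0H_0$, such that
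$$\|K_0-K_1\|_{\mathcal L(L^1(E_0))}\le\varepsilon\gamma,\qquad\|\phi-\iota1_{E_0}\|_1\le\varepsilon.$$
Let $X_1$ be spanned by $\phi$ and the range of $K_1$. Choose a finite dimensional subspace $H_1\subset H_0$ that $B_0$ maps bijectively onto $X_1$. Define the continuous map
$$\Phi_1:H_1\to X_1,\qquad\Phi_1(k)=-K_1v(k)-B_0k.$$

Let square brackets denote the difference of values at two points $k,k'\in H_1$. By (17), $\gamma\|[v]\|_1\le\|[\Phi]\|_1$. Therefore
$$\|[\Phi]-[\Phi_1]\|_1\le\varepsilon\|[\Phi]\|_1,\qquad\|[\Phi]\|_1\le2\|[\Phi_1]\|_1, \tag{18}$$
and
$$\|B_0(k-k')\|_1\le\|[\Phi]\|_1+\|K_0[v]\|_1\le c\,\|[\Phi_1]\|_1.$$
So $\Phi_1$ is injective and has closed range. By Brouwer's theorem on invariance of domain, its range is also open. Hence $\Phi_1(k)=\phi$ for some $k\in H_1$.

Taking $k'=0$ in (18), we get $\|\Phi(k)-\phi\|_1\le2\varepsilon\|\phi\|_1$, and consequently
$$\|\Phi(k)-\iota1_{E_0}\|_1<(2|\Gamma|+3)\,\varepsilon.$$
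Since $\Phi$ is continuous on $H_0$ and $\mathcal D$ is dense, the same inequality holds for some $k\in\mathcal D$. On $E_0\setminus M_k$, (17) gives $\iota\Phi(k)\le0$, so that $|\Phi(k)-\iota|\ge1$. Thus $|E_0\setminus M_k|\le(2|\Gamma|+3)\varepsilon$. □

**PROPOSITION 5.7** *If (A1)–(A5), (LS), (L) and (WD) hold, then (AC) holds.*

*Proof* By Lemma 5.6, choose $k_i\in\mathcal D$ with $|E_0\setminus M_{k_i}|\to0$. For $w\in L^2(E_0)$, the functions $1_{M_{k_i}}w$ converge to $w$. Hence the form of $A$ is nonnegative on $L^2(E_0)$.

Suppose that $w\in L^2(E_0)$ and $(Aw,w)=0$. By nonnegativity, $Aw=0$ on $E_0$, that is, $w=-a^{-1}Kw$ there. Finitely many applications of Lemma 2.2 give $w\in L^\infty(E_0)$. For $e\in H_0$ we have $(w,AT_{k_i}e)=(Aw,T_{k_i}e)=0$. So (13) yields
$$(w,Be)=\int_{E_0\setminus M_{k_i}}w\,(AT_{k_i}e+Be)\,dS_x\to0.$$
By the choice of $H_0$, $w=0$. Therefore
$$(Aw,w)>0\quad\text{for all }w\in L^2(E_0)\setminus\{0\}. \tag{19}$$

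The last step is the standard argument for Legendre forms. If (AC) fails, there are $w_i\in L^2(E_{1/i})$ with $\|w_i\|_2=1$ and $(Aw_i,w_i)\le1/i$. A subsequence converges weakly to some $w\in L^2(E_0)$. By (L) and compactness of $K$, we have $(Aw,w)\le0$, so $w=0$ by (19). Then $(Kw_i,w_i)\to0$, and (L) gives $\liminf_i(Aw_i,w_i)\ge\gamma$, a contradiction. □

Collecting these facts, we obtain the principal result.

**THEOREM 5.8** *Let (A1)–(A5) hold.*

*(a) If (LD)$_\beta$ holds for some $\beta\in(0,1)$, in particular if the range of $B$ contains $C^{0,\beta}(\Gamma)$, then*
$$\text{(AC)}\iff\text{(LC)}\iff\text{(LS)}.$$

*(b) If (WD) holds, then*
$$\text{(AC)}\iff\text{(LC) and (L)}\iff\text{(LS) and (L)}.$$

*Proof* By Proposition 3.1, (AC) implies (L) and (LC), and hence (LS). Proposition 5.7 completes the proof of (b). In case (a), Lemma 5.2 gives (WD), and Proposition 5.5 shows that (LS) implies (L). So (a) follows from (b) and Remark 5.1. ■

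For $H=L^\infty(\Gamma)$ and $B$ the identity, part (a) contains the necessity statement of Theorem 4.4 in Malanowski and Tröltzsch (2000). Part (b) applies to problems that contain no tilt of the control at all.

**COROLLARY 5.9** *Let $\omega\subset\Omega$ be nonempty and open, $\bar y\in L^\infty(\omega)$ and $\mu>0$. Let $H$ be continuously embedded in $L^\infty(\omega)$ and dense in $L^2(\omega)$. Suppose that*
$$\varphi=\varphi^0(x,y)+\tfrac12 1_\omega(x)\big(y-\bar y(x)-h(x)\big)^2,\quad\psi=\psi^0(x,y)+\tfrac\mu2u^2,\quad b=b^0(x,y)+u,$$
*and that (A1)–(A4) hold. Then (AC), (LC) and (LS) are equivalent. This remains true if the selection in (LS) is only required to be Lipschitz into $L^1(\Gamma)$.*

*Proof* Here $a=\mu$, so (L) holds. The map $f(u_0,\cdot)$ is affine and continuous, so (A5) holds. Green's formula gives
$$(w,Be)=-\int_\omega ze\,dx,$$
where $z$ solves the first line of (5) with $v=w$. We argue as in proofs of approximate controllability. If the integral vanishes for all $e\in H$, then $z=0$ in $\omega$. Since $z$ is analytic and $\Omega$ is connected, $z=0$ in $\Omega$, and so $w=0$. Thus (WD) holds and Theorem 5.8(b) applies.

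For the last assertion, (8) shows that $u_h$ is the pointwise projection of $-p/\mu$ onto $[q,r]$. Apply Lemma 2.1 to the differences of the states and of the adjoint states. For $w=u_h-u_{h'}$ we get
$$\|w\|_\infty\le c\,(\|w\|_\sigma+\|h-h'\|_H)\le\tfrac12\|w\|_\infty+c\,(\|w\|_1+\|h-h'\|_H).$$
So Lipschitz continuity in $L^1(\Gamma)$ implies (LS). □

Condition (AC) involves only the reference problem. For these tracking problems, stability with respect to the target on $\omega$ therefore implies stability with respect to every perturbation satisfying (A2) and (A3).

## 6. Sharpness of the assumptions

Let (A1) hold, and take $q<0<r$, $h_0=0$, $u_0=0$ and $\varphi=0$. Define $\mathcal S\phi=z|_\Gamma$, where $-\Delta z+z=0$ and $\partial_\nu z=\phi$. The operator $\mathcal S$ is symmetric, and $(\mathcal S\phi,\phi)=\|z\|^2_{W^{1,2}(\Omega)}>0$ for $\phi\ne0$.

**PROPOSITION 6.1** *In each of the following cases there is a problem satisfying (A1)–(A5) and (LC), but not (AC):*

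*(i) $H=C^{1,\varepsilon}(\Gamma)$ with $0<\varepsilon<1$, and $B$ is the embedding into $L^\infty(\Gamma)$;*

*(ii) $H=L^\infty(\Gamma)$ and $B=\mathcal S$. In this case (LD)$_1$ holds.*

*Proof* Take $b=u$ and $\psi=\frac12yu+(Bh)(x)u$. The functional
$$\mathcal F(u,h)=\tfrac12(\mathcal Su,u)+(Bh,u)$$
is strictly convex in $u$. Since $g=0$ and $a=0$, both (L) and (AC) fail.

For $\phi\in C^{1,\varepsilon}(\Gamma)$, let $z_\phi$ solve $-\Delta z+z=0$ with Dirichlet data $\phi$. The map $\phi\mapsto z_\phi$ is bounded into $C^{1,\varepsilon}(\bar\Omega)$ (Gilbarg and Trudinger, 1983, Theorems 8.33 and 8.34), and $\mathcal S\partial_\nu z_\phi=\phi$. For small $h$, the unique solution is $u_h=-\partial_\nu z_h$ in case (i), and $u_h=-h$ in case (ii). So (LC) holds.

It remains to check (LD)$_1$ in case (ii). Take a smooth function $0\le\phi\le1$ on $\mathbb R^n$ that equals one for $|x-\xi|\le\rho/2$, vanishes for $|x-\xi|\ge\rho$, and satisfies $|D^i\phi|\le c\rho^{-i}$ for $i=1,2$. The function $\zeta=z_\phi-\phi$ vanishes on $\Gamma$ and satisfies $|\zeta|\le1$ and $|\Delta\zeta|\le c\rho^{-2}$.

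Each $x_0\in\Gamma$ has an exterior tangent ball with center $x^*$ and radius $\varrho=\kappa\rho$, where $\kappa>0$ depends only on $\Omega$. For a large constant $c'$ independent of $\rho$, the maximum principle gives
$$|\zeta(x)|\le c'\big(1-(\varrho/|x-x^*|)^n\big)\quad\text{in }\Omega\cap\{|x-x^*|<2\varrho\}.$$
Hence $|\partial_\nu\zeta(x_0)|\le c/\rho$, and $e_{\xi,\rho}=\partial_\nu z_\phi$ satisfies (15) with $\beta=1$. □

Thus Theorem 5.8(a) is false for $\beta=1$. Since (WD) holds in both examples, (L) cannot be omitted from part (b). The next result shows that density in $L^1$ is exactly the property of $B$ needed in that part.

**PROPOSITION 6.2** *Let $B\in\mathcal L(H,L^\infty(\Gamma))$. Conditions (LC) and (L) imply (AC) for all problems satisfying (A1)–(A5) with this operator $B$ if and only if the range of $B$ is dense in $L^1(\Gamma)$.*

*Proof* Density is sufficient by Theorem 5.8(b). Conversely, suppose that $0\ne w\in L^\infty(\Gamma)$ annihilates the range of $B$. Choose $\kappa>0$ such that $N=\{|w|\ge\kappa\}$ has positive measure.

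We need the fact that $\min_\Gamma\mathcal S\phi>0$ whenever $0\le\phi\in L^\infty(\Gamma)$ and $\phi\ne0$. The corresponding solution $z$ is positive in $\Omega$ by the strong maximum principle. Let $\zeta$ solve $-\Delta\zeta+\zeta=\chi$, $\partial_\nu\zeta=0$, where $0\le\chi\in C_c^\infty(\Omega)$ and $\chi\ne0$. By Hopf's lemma, $\zeta>0$ on $\bar\Omega$. For small $\varepsilon>0$, the function $(\varepsilon\zeta-z)^+$ vanishes on the support of $\chi$. Using it as a test function gives $z\ge\varepsilon\zeta$, as required.

Put $a=\mathcal S(w^2)$ and
$$b=w(x)u,\qquad\psi=\tfrac12a(x)u^2-\tfrac12w(x)yu+\tfrac14 1_N(x)u^4+(Bh)(x)u.$$
Then $g=0$, (L) holds, and
$$\mathcal F(u,h)=\tfrac12(Au,u)+\tfrac14\int_Nu^4\,dS_x+(Bh,u),\qquad Av=av-w\,\mathcal S(wv).$$
For bounded $v$, symmetry of $\mathcal S$ gives an identity of ground state type:
$$(Av,v)=\tfrac12\int_\Gamma\mathcal S\big[(v(x)w-w(x)v)^2\big](x)\,dS_x.$$
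So this form is nonnegative and vanishes exactly on $\mathbb Rw$. In particular, (AC) fails.

The quartic term is strictly convex in the direction $w$. Hence $\mathcal F(\cdot,h)$ is strictly convex and has exactly one local solution $u_h$ on $\mathcal U^{ad}$, with $u_0=0$. As $h\to0$, we have $\mathcal F(u_h,0)\le-(Bh,u_h)\to0$. Weak lower semicontinuity then shows that $u_h\to0$ weakly$^*$. By (8),
$$a|u_h|\le|Ku_h+Bh|,$$
so $\|u_h\|_\infty\to0$. The constraints are therefore inactive for small $h$.

For small $h,h'$, the difference $\eta=u_h-u_{h'}$ satisfies
$$A\eta+m\eta+B(h-h')=0,\qquad m=1_N(u_h^2+u_hu_{h'}+u_{h'}^2). \tag{20}$$
Testing with $w$ gives $(m\eta,w)=0$. In $L^\infty(\Gamma)$, the operator $A$ is a compact perturbation of an invertible one, and its kernel is $\mathbb Rw$. So we can write $\eta=\tau w+\eta'$ with $\|\eta'\|_\infty\le c\|A\eta\|_\infty$.

If $|\tau|\kappa>\|\eta'\|_\infty$, then $\tau\eta w>0$ and $m>0$ on $N$, which contradicts $(m\eta,w)=0$. Hence $|\tau|\kappa\le\|\eta'\|_\infty$, and (20) yields
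$$\|\eta\|_\infty\le c\,\|A\eta\|_\infty\le c\,(\|m\|_\infty\|\eta\|_\infty+\|h-h'\|_H).$$
Since $\|m\|_\infty\to0$ as $h,h'\to0$, property (LC) holds. □
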